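# Exact Posterior Rates for the Number of Components in Univariate Normal Mixtures with Dirichlet Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalised Dirichlet process of Hjort and Ongaro attaches symmetric Dirichlet weights, with parameter $\tau$, to a random number of atoms. We study it as a second stage prior for univariate normal mixtures with unknown means and variances. The data are assumed to come from such a mixture with $k$ components, and the base measure to have a density bounded above and below near these components.

For every fixed $r$ and $\tau$ we find the exact order in probability, logarithms included, of the marginal likelihood with $k+r$ components. The penalty for $r$ superfluous components grows like $\sqrt r$. Given $r$, they are emptied when $\tau$ is below an explicit threshold $\tau_r\sim\sqrt{6/r}$, and above it they all keep non-vanishing weights. The Rousseau–Mengersen threshold, which would be $\tau=1$, is thus correct in this model only for $r=1$.

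Under two further mild conditions on the prior, the posterior probability of a wrong number of components is of exact order $n^{-\tau/2}$, $n^{-1/2}\log^2n$ or $n^{-1/2}\log n$, according as $\tau<1$, $\tau=1$ or $\tau>1$. In higher dimensions we prove a one-sided bound, which shows that emptying fails for every fixed $\tau$ once $r$ is large.

## 1. Background and introduction

By normalising a compound Poisson process with Gamma jumps, Hjort and Ongaro [9] obtained the generalised Dirichlet process (GDP)

$$P=\sum_{i=1}^M w_i\delta_{\theta_i},\qquad (w_1,\dots,w_M)\mid M\sim \mathrm{Dir}_M(\tau,\dots,\tau). \tag{1.1}$$

Here $M$ is Poisson$(\lambda)$ conditioned to be positive, $\tau=a/\lambda$, and the $\theta_i$ are drawn independently from a base measure $P_0$. They recommended it for hierarchical clustering, since $\lambda$ governs the number of clusters and $\tau$ their balance. With a general law for $M$, this is the mixture of finite mixtures of [16], [17] and [15].

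Those are properties of the prior. We ask what $\tau$ does once data have been observed. How fast does the posterior discard superfluous components, and what does it do with them if they are kept? We answer both questions in the standard example, where the observations are, given $P$, independent with density

$$f=\sum_{i=1}^Mw_i\phi_{\theta_i},$$

and $\phi_\theta$, $\theta=(\mu,v)$, is the normal density with mean $\mu$ and variance $v$.

Consistency for $M$ is treated in [16], [8] and [14], and upper bounds on the probability of overestimation in [6]; see [1] for a review. Under the Dirichlet process itself the number of clusters grows logarithmically [5]. For a fixed number of components, Rousseau and Mengersen [18] proved that superfluous ones are emptied when $\tau$ is less than half the dimension of $\theta$. This result motivates the sparse finite normal mixtures of [13]. However, it assumes a second order identifiability condition, which the normal family violates because

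$$\partial_v\phi_\theta=\tfrac12\partial_\mu^2\phi_\theta. \tag{1.2}$$

Ho and Nguyen [10] showed that, as a result of (1.2), rates of estimation are governed by the solvability of a polynomial system.

Posterior probabilities depend on a finer quantity, the prior volume of the approximate solutions of that system. Its exponent gives the learning coefficient of Watanabe's theory [20]. Upper bounds for mixtures were found in [22], and the case of known variance was studied in [3]. For normal mixtures with unequal variances, the singular information criterion of Drton and Plummer [7] works with upper bounds that are linear in the number of superfluous components. As far as we know, the exact coefficient has not been determined. We determine it for all numbers of true and fitted components and all $\tau$.

The following assumption is in force through Section 5.

**(A)** The observations $X_1,X_2,\dots$ are independent with density $f_*=\sum_{l=1}^kw_l^*\phi_{\theta_l^*}$, where the $w^*_l$ are positive and the $\theta_l^*=(\mu_l^*,v_l^*)$ are distinct. The parameter $\tau>0$ is fixed. The law $P_0$ on $\mathbb R\times(0,\infty)$ has a density bounded away from zero and infinity on a neighbourhood of each $\theta_l^*$.

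No compactness or tail condition is imposed on $P_0$. We write $\Pi_m$ for the prior given $M=m$. The symbols $\lesssim$ and $\asymp$ denote inequality and equality up to constant factors. For positive random variables, $Y_n\asymp_Py_n$ means that both $Y_n/y_n$ and $y_n/Y_n$ are bounded in probability under $f_*$.

Section 2 states the result on marginal likelihoods. Section 3 analyses the polynomial system by counting zeros of solutions of the heat equation, and Section 4 turns this into prior volumes. The posterior is described in Section 5. Section 6 deals with multivariate data.

## 2. The marginal likelihood

Let

$$Z_{n,m}=\int\prod_{i=1}^n\frac{f(X_i)}{f_*(X_i)}\,\mathrm d\Pi_m .$$

For $r\ge1$, let $L=L_r\geq 3$ be the largest integer with $L(L+1)\le6(r+1)$. Put $\chi_r=1$ if equality holds and $\chi_r=0$ otherwise. Define

$$g_r=\frac{3(r+1)}{L+1}+\frac L2-2,\qquad \tau_r=\frac{g_r}r,\qquad e_r=\min(r\tau,g_r), \tag{2.1}$$

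and

$$\nu_r=\begin{cases}0&\text{if }\tau<\tau_r,\\ 1+\chi_r&\text{if }\tau=\tau_r,\\ \chi_r&\text{if }\tau>\tau_r.\end{cases}$$

We set $e_0=\nu_0=0$.

THEOREM 1. *Under* (A), *for every fixed $r\ge0$,*

$$Z_{n,k+r}\asymp_P n^{-(3k-1+e_r)/2}(\log n)^{\nu_r}.$$

The learning coefficient is therefore $(3k-1+e_r)/2$, with multiplicity $\nu_r+1$. One has $g_r=\sqrt{6r}-5/2+o(1)$, and some values are as follows.

| $r$ | 1 | 2 | 3 | 4 | 5 | 6 | 9 | 14 |
|---|---|---|---|---|---|---|---|---|
| $g_r$ | 1 | 7/4 | 12/5 | 3 | 7/2 | 4 | 21/4 | 7 |
| $\tau_r$ | 1 | 7/8 | 4/5 | 3/4 | 7/10 | 2/3 | 7/12 | 1/2 |

We shall use a variational form of (2.1). For any $D\ge L+1$,

$$g_r=\min_{s\ge0}\gamma(s),\qquad \gamma(s)=3rs+\sum_{j=3}^D(1-js)_+ . \tag{2.2}$$

Indeed, $\gamma$ is convex, with slope $3(r+1)-J(J+1)/2$ on $(1/(J+1),1/J)$ for $2\le J\le D$. Its set of minimisers is

$$S=\{1/(L+1)\}\ \text{ if }\chi_r=0,\qquad S=[1/(L+1),1/L]\ \text{ if }\chi_r=1.$$

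The sum in (2.2) is positive at $s=1/(L+1)$. Dividing by $r$ then shows that $\tau_r$ is strictly decreasing.

REMARK 1. The formula has a simple interpretation. To keep $f$ within $\varepsilon$ of $f_*$, one may give $r$ components weights of order $\varepsilon$, which has probability of order $\varepsilon^{r\tau}$. Alternatively, one may place their means within $t=\varepsilon^s$, and their variances within $t^2$, of those of a true component. This costs $t^{3r}$, and a further factor $\min(1,\varepsilon/t^j)$ is paid to match the moment of order $j\ge3$. The total is $\varepsilon^{\gamma(s)}$. Most of the proof consists in showing that no degenerate configuration, and no combination of different scales, is cheaper. A square root law of similar appearance is known for three-layer neural networks [4], where the weights may have either sign.

## 3. Heat polynomials

In this section $\theta=(\mu,v)$ is a displacement and ranges over all of $\mathbb R^2$. Put $|\theta|=\max(|\mu|,|v|^{1/2})$ and $t\cdot\theta=(t\mu,t^2v)$. Define $h_j$ by

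$$\exp(\mu z+vz^2/2)=\sum_{j\ge0}h_j(\theta)z^j/j!.$$

Thus $h_1=\mu$, $h_2=\mu^2+v$, $h_3=\mu^3+3\mu v$, and $h_j(t\cdot\theta)=t^jh_j(\theta)$. The system to be studied, which is that of [10], consists of the functions

$$H_j=\sum_{i=1}^qw_ih_j(\theta_i),\qquad j\ge1. \tag{3.1}$$

### 3.1. Counting zeros

A *heat polynomial* of degree at most $d$ is a linear combination $U$ of $h_0,\dots,h_d$. It satisfies $\partial_vU=\frac12\partial_\mu^2U$, and $\partial_\mu U$ is again a heat polynomial. Its *multiplicity* at $(\mu_0,v_0)$ is the order of vanishing of $U(\cdot,v_0)$ at $\mu_0$.

The first lemma is the polynomial case of Sturm's theorem on the heat equation; see [2]. Zero counting under the heat flow was used in [12] to identify normal mixtures from their moments.

LEMMA 1. *Let $U\neq0$ be a heat polynomial of degree at most $d$, with multiplicity at least $\kappa_i\ge0$ at finitely many distinct points $z_i$. Then*

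$$\sum_i2\lfloor\kappa_i/2\rfloor\le d.$$

*The inequality is strict if $\kappa_i$ is odd for one of the $z_i$ with largest second coordinate.*

PROOF. The leading coefficient of $U(\cdot,v)$ does not depend on $v$, so its complex zeros move continuously. Suppose the multiplicity at $z$ is exactly $\kappa\ge1$. From $U(z+\theta)=\sum_j\partial_\mu^jU(z)h_j(\theta)/j!$ we get

$$t^{-\kappa}U\big(z+(tx,\pm t^2)\big)\to c\,h_\kappa(x,\pm1)\quad\text{as }t\downarrow0,\qquad c\ne0 .$$

The Hermite polynomial $h_\kappa(x,-1)$ has $\kappa$ simple real zeros. The zeros of $h_\kappa(x,1)$ are simple and lie on the imaginary axis, so one is real if $\kappa$ is odd and none if $\kappa$ is even. By Hurwitz's theorem and conjugate symmetry, the same counts hold for the zeros of $U(\cdot,v)$ near $z$, just before and just after $v$ passes the level of $z$.

The number of real zeros, which is at most $d$, therefore drops by $2\lfloor\kappa/2\rfloor$ at each such point and changes in no other way. This proves the inequality. In the situation of the last assertion, either the multiplicity exceeds $\kappa_i$ and the drop is larger than was counted, or a real zero survives all the $z_i$. □

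LEMMA 2. *Let $1\le p\le d$ and $q\geq1$. Let $\theta_1,\dots,\theta_q$ be nonzero and $w_1,\dots,w_q$ positive, and suppose that $H_j=0$ for $p<j\le d$. Then no nonzero $Q\in\mathrm{span}(h_p,\dots,h_d)$ vanishes together with its gradient at every $\theta_i$.*

PROOF. After merging equal points we may take the $\theta_i=(\mu_i,v_i)$ to be distinct. Suppose that $Q$ exists. It has multiplicity at least 3 at each $\theta_i$ and at least $p$ at the origin. Apply Lemma 1 to $Q$ if $p$ is even, and to $\partial_\mu Q$ if $p$ is odd. In both cases

$$d\ge p+2q. \tag{3.2}$$

Let $b$ be any integer with $p\le b\le d-2q$. The span of $h_{b+1},\dots,h_{b+2q}$ contains a nonzero $U$ satisfying the $2q-1$ linear conditions

$$\partial_\mu U(\theta_1)=0,\qquad U(\theta_i)=\partial_\mu U(\theta_i)=0\quad(i\ge2).$$

Since $\sum_iw_iU(\theta_i)=0$, also $U(\theta_1)=0$. Lemma 1 gives $2q+2\lfloor(b+1)/2\rfloor\le b+2q$. Hence $b$ is even and equality holds. As $b+1$ is odd, the last part of Lemma 1 then forces $\max_iv_i>0$.

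By (3.2) we may take $b=p$. So $p$ is even and $\max_iv_i>0$. The last part of Lemma 1, applied to $Q$, now makes (3.2) strict. We may therefore also take $b=p+1$, which is odd. This is a contradiction. □

### 3.2. Components of unequal sizes

Lemma 2 says that the nontrivial solutions of (3.1) are regular. We need this uniformly as the weights and displacements tend to zero at arbitrary rates. The argument is in the spirit of the Newton polyhedron method [19].

For integers $\alpha_i,s_i\ge0$, consider the *cell*

$$2^{-\alpha_i-1}<w_i\le2^{-\alpha_i},\qquad 2^{-s_i-1}<|\theta_i|\le2^{-s_i}\qquad(i=1,\dots,q),$$

and put $u(j)=\min_i(\alpha_i+js_i)$.

PROPOSITION 1. *Fix $q$ and $D\ge3q+1$. The following hold with constants depending only on $q$ and $D$.*

1. *In any cell, the fraction of the volume on which $\max_{1\le j\le D}|H_j|\le\varepsilon$ is $\lesssim\prod_{j=1}^D\min(1,\varepsilon2^{u(j)})$.*
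2. *If $0<w_i\le1$ and $|\theta_i|\le1$ for all $i$, then $\sum_iw_i|\theta_i|^D\lesssim\max_{1\le j\le D}|H_j|$.*

PROOF. Put $\hat w_i=2^{\alpha_i}w_i$ and $\hat\theta_i=2^{s_i}\cdot\theta_i$. These variables lie in a fixed compact set, on which $\hat w_i>0$ and $\hat\theta_i\ne0$. Define

$$\Phi_j=2^{u(j)}H_j=\sum_ic_{ij}\hat w_ih_j(\hat\theta_i),\qquad c_{ij}=2^{u(j)-\alpha_i-js_i}\le1 .$$

We claim that there is an $\eta>0$, the same for all cells and all $J\le D$, with the following property. At any point where $|\Phi_1|,\dots,|\Phi_J|\le\eta$,

$$\Big\|\sum_{j\le J}\xi_j\nabla\Phi_j\Big\|\ge\eta\quad\text{for all unit vectors }\xi\in\mathbb R^J. \tag{3.3}$$

Suppose not, and take a sequence of counterexamples with $\eta\to0$ and $J$ fixed. Along a subsequence, $c_{ij}$, $\hat w_i$, $\hat\theta_i$ and $\xi$ converge, and each of the integers $s_i-s_{i'}$ and $\alpha_i-\alpha_{i'}$ is constant or tends to $\pm\infty$. Keep the same letters for the limits. Then $\max_ic_{ij}=1$ and $\sum_ic_{ij}\hat w_ih_j(\hat\theta_i)=0$ for $j\le J$. Moreover, for each $i$ the polynomial $Q_i=\sum_j\xi_jc_{ij}h_j$ vanishes with its gradient at $\hat\theta_i$.

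Let $d$ be the largest index with $\xi_d\ne0$. Among the $i$ with $c_{id}>0$, let $o$ be one for which $s_i$ is eventually smallest. Let $p\geq1$ be the least $j$ with $c_{oj}>0$. Since $u$ is concave, $c_{oj}>0$ for all $p\le j\le d$. If $p=d$, then $Q_o$ contradicts Lemma 2 with $q=1$. So let $p<d$.

Consider any $i$ with $c_{ij}>0$ for some $j\in(p,d]$. Before passing to the limit,

$$c_{ij}/c_{oj}=2^{\alpha_o-\alpha_i}\,2^{j(s_o-s_i)} .$$

If $s_i-s_o\to+\infty$, the corresponding ratio at $j-1$ would tend to infinity, which is impossible. If $s_i-s_o\to-\infty$, the same would happen at $j+1$ when $j<d$, while $j=d$ is excluded by the choice of $o$. So $s_i-s_o$ is constant, and then so is $\alpha_i-\alpha_o$.

For these indices put $\tilde w_i=2^{\alpha_o-\alpha_i}\hat w_i$ and $\tilde\theta_i=2^{s_o-s_i}\cdot\hat\theta_i$. Then $\sum_i\tilde w_ih_j(\tilde\theta_i)=0$ for $p<j\le d$. Also $Q_i$ is a constant multiple of a dilation of $Q_o$, so that $Q_o$ vanishes with its gradient at every $\tilde\theta_i$. This contradicts Lemma 2 and proves (3.3).

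For part 1, the $j\le D$ with $\varepsilon2^{u(j)}\le\eta$ form an initial segment $1,\dots,J$, because $u$ is nondecreasing. If it is empty there is nothing to prove. The $\Phi_j$ have uniformly bounded second derivatives. Cover the compact set by a bounded number of sufficiently small balls. In each ball meeting the set in question, (3.3) supplies $J$ coordinates in which $(\Phi_1,\dots,\Phi_J)$ is injective, with Jacobian bounded away from zero. The volume is therefore $\lesssim\prod_{j\le J}\varepsilon2^{u(j)}$. The remaining factors in the stated bound are bounded below.

For part 2, discard any $\theta_i=0$. There are at most $3q<D$ variables, so (3.3) cannot hold with $J=D$. Hence $|H_j|>\eta2^{-u(j)}\ge\eta2^{-u(D)}$ for some $j\le D$. □

## 4. Prior mass near the true density

### 4.1. Local moments

Fix $m$ and put $D=3m+1$. Choose $\delta\le1$ so small that the boxes $B_l=\{\theta:|\theta-\theta_l^*|\le\delta\}$ are disjoint and lie in the neighbourhoods of (A), and that $\delta^2\le v_l^*/10$ for all $l$. Apply Taylor's formula to $t\mapsto\phi_{\theta_l^*+t\cdot\theta}$ and use (1.2). For $|\theta|\le\delta$ this gives

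$$\Big|\phi_{\theta_l^*+\theta}-\sum_{j=0}^D\frac{h_j(\theta)}{j!}\partial_\mu^j\phi_{\theta_l^*}\Big|\lesssim|\theta|^{D+1}\phi_{(\mu_l^*,\,1.2v_l^*)} . \tag{4.1}$$

For a finite mixture $f$ define

$$H_{lj}=\sum_{i:\,\theta_i\in B_l}w_ih_j(\theta_i-\theta_l^*)-w_l^*I\{j=0\},\qquad \Delta=\max_{l\le k,\ 0\le j\le D}|H_{lj}| .$$

The total weight outside the boxes is $-\sum_lH_{l0}\le k\Delta$. Let $\Theta_N=\{|\mu|\le N,\ 0<v\le N\}$.

LEMMA 3. *There are an integer $N$, with $\Theta_N$ containing the boxes, and functions $\psi_1,\dots,\psi_N$ bounded by one, such that*

$$\Delta\le N\max_{b\le N}\Big|\int\psi_b(f-f_*)\Big|$$

*for every finite normal mixture $f$ with at most $m$ components in $\Theta_N$.*

PROOF. Let $(\psi_b)$ be dense in the unit ball of $C_0(\mathbb R)$, and suppose that a counterexample $f_N$ exists for each large $N$. Along a subsequence, the number of components in $\Theta_N$ is constant, and each of them either converges in $\mathbb R\times[0,\infty)$ or tends to infinity.

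Define $H'_{lj}$ and $\Delta'$ as above, but summing only over the components that converge to $\theta_l^*$. All other components have total weight at most $k\Delta'$, so $0<\Delta\lesssim\Delta'$. By Proposition 1, the components converging to $\theta_l^*$ satisfy $\sum w_i|\theta_i-\theta_l^*|^{D+1}=o(\Delta')$.

By (4.1), along a further subsequence, $(f_N-f_*)/\Delta'$ converges against $C_0(\mathbb R)$ to

$$\sum_{l,j}c_{lj}\,\partial_\mu^j\phi_{\theta_l^*}/j!+R,\qquad\max_{l,j}|c_{lj}|=1 .$$

Here $R$ is a finite combination of point masses and of normal densities other than the $\phi_{\theta_l^*}$. Components tending to infinity, including all those outside $\Theta_N$, contribute nothing.

The limit annihilates every $\psi_b$, so it is zero. But the functions $z^j\exp(\mu z+vz^2/2)$ with distinct triples $(j,\mu,v)$ are linearly independent. Taking Laplace transforms gives a contradiction. □

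Two elementary bounds connect prior mass with likelihood. First, for any finite family of functions $\psi_b$ bounded by one, put $\rho=\max_b|\int\psi_b(f-f_*)|$. For any nonrandom finite measures $\Lambda_n$ on densities,

$$\int\prod_{i=1}^n\frac{f(X_i)}{f_*(X_i)}\,\mathrm d\Lambda_n=O_P\Big(\int e^{-n\rho^2/4}\,\mathrm d\Lambda_n\Big), \tag{4.2}$$

uniformly in the choice of $\Lambda_n$. To see this, let $\Omega$ be the event that the sample means of all the $\psi_b$ are within $Kn^{-1/2}$ of their values under $f_*$. For large $K$ it has $f_*$-probability close to one. By Hoeffding's inequality its $f$-probability is at most

$$\exp\{-(\sqrt n\rho-K)_+^2/2\}\le e^{K^2/2}e^{-n\rho^2/4}.$$

The expectation over $\Omega$ of the left side of (4.2) is the $\Lambda_n$-integral of that probability. Markov's inequality gives (4.2).

Second, fix $C$ and let $E_n$ be the set where all components lie in the boxes and $\Delta\le Cn^{-1/2}$. Then

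$$1/Z_{n,m}=O_P\big(1/\Pi_m(E_n)\big). \tag{4.3}$$

Indeed, on $E_n$, (4.1) and Proposition 1 give $|f-f_*|\lesssim n^{-1/2}\sum_l\phi_{(\mu_l^*,1.2v_l^*)}$. For large $n$ we also have $f\gtrsim\sum_l\phi_{(\mu_l^*,0.8v_l^*)}$. Hence

$$\int f_*^2/f=1+\int(f-f_*)^2/f\le1+C'/n .$$

By Jensen's inequality, $\Pi_m(E_n)/Z_{n,m}$ is at most the average of $\prod_i f_*(X_i)/f(X_i)$ over $E_n$. This average has expectation at most $e^{C'}$.

### 4.2. The upper bound

We begin with $q=r+1$ components near a single true one. Let $I_q(\varepsilon)$ be the integral of $\prod_iw_i^{\tau-1}\,\mathrm dw\,\mathrm d\theta$ over the set

$$0<w_i\le1,\qquad\max_iw_i>\tfrac12,\qquad|\theta_i|\le1,\qquad\max_{1\le j\le D}|H_j|\le\varepsilon .$$

For $r\ge1$ define a subset of the plane, of dimension $\nu_r$, by

$$T=\begin{cases}\{(1,0)\}&\text{if }\tau<\tau_r,\\ \{(\alpha,(1-\alpha)s):0\le\alpha\le1,\ s\in S\}&\text{if }\tau=\tau_r,\\ \{0\}\times S&\text{if }\tau>\tau_r.\end{cases}$$

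Let $\widetilde T$ be the set of $(\alpha_i,s_i)_{i\le q}$ in which all the pairs with $i\ge2$ equal one point $(\alpha,s)\in T$, while $\alpha_1=0$ and $2s_1=\min(1,\alpha+2s)$. It is a compact polyhedral set of dimension $\nu_r$.

PROPOSITION 2. *For $1\le q=r+1\le m$ and small $\varepsilon$,*

$$I_q(\varepsilon)\lesssim\varepsilon^{2+e_r}\log^{\nu_r}(1/\varepsilon).$$

*Further, let $r\geq1$ and $\varepsilon=2^{-\ell}$, and label the components so that $w_1>1/2$. The cells whose indices lie at distance more than $R$ from $\ell\widetilde T$ contribute $\lesssim2^{-cR}\varepsilon^{2+e_r}\ell^{\nu_r}$, for some $c>0$.*

PROOF. For $q=1$ it suffices to note that the map $(h_1,h_2)$ preserves area. Let $r\ge1$. By monotonicity and symmetry we may take $\varepsilon=2^{-\ell}$ and $\alpha_1=0$. The constraints on $H_1$ and $H_2$ imply

$$|\theta_1|^2\lesssim\varepsilon+\sum_{i\ge2}w_i|\theta_i|^2 . \tag{4.4}$$

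For real $\alpha_i,s_i\ge0$ with $\alpha_1=0$, put $u'=\min\{1,\min_{i\ge2}(\alpha_i+2s_i)\}$ and

$$F(\alpha,s)=\sum_{i=1}^q(\tau\alpha_i+3s_i)+\sum_{j=1}^D(1-u(j))_++(u'-2s_1)_+ .$$

The cell with integer indices $(\alpha,s)$ contributes $\lesssim2^{-\ell F(\alpha/\ell,s/\ell)}$. The first term of $F$ accounts for the measure of the cell, and the second comes from Proposition 1. By (4.4), the third changes the bound only by a constant factor on cells that contribute at all.

We now bound $F$ from below. Since $u(j)\le js_1$,

$$3s_1+(1-u(1))_++(1-u(2))_++(u'-2s_1)_+\ge2 .$$

Equality requires both $(1-u(2))_+=1-2s_1$ and $u'\le2s_1$, which together give $2s_1=u'$.

Let $i\ge2$ minimise $\tau\alpha_i+3s_i$. The remaining terms of $F$ sum to at least $\Psi(\alpha_i,s_i)$, where

$$\Psi(\alpha,s)=r(\tau\alpha+3s)+\sum_{j=3}^D(1-\alpha-js)_+ .$$

For $\alpha<1$ this equals $\alpha r\tau+(1-\alpha)\gamma(s/(1-\alpha))$, and for $\alpha\ge1$ it equals $r(\tau\alpha+3s)$. By (2.2), its minimum is $e_r$ and is attained exactly on $T$. Thus $F\ge2+e_r$.

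Suppose that equality holds. Then every $i\ge2$ is a minimiser, every pair $(\alpha_i,s_i)$ with $i\geq2$ lies in $T$, and

$$(1-\alpha_i-js_i)_+=(1-u(j))_+\qquad(3\le j\le D,\ i\ge2).$$

For $r\ge2$ these values determine the point of $T$. If $\chi_r=0$, the value at $j=3$ suffices. If $\chi_r=1$, then $L\ge5$ and the values at $j=3,4$ suffice. Hence $\{F=2+e_r\}\subset\widetilde T$.

The function $F$ is continuous, affine on each of finitely many polyhedra, and grows at least linearly. On a polyhedron where it takes the value $2+e_r$, Hoffman's bound [11] says that the distance to that level set is $\lesssim F-2-e_r$. On the other polyhedra $F-2-e_r\gtrsim1+\|(\alpha,s)\|$. So for some $c>0$,

$$F\ge2+e_r+2c\,\mathrm{dist}(\cdot,\widetilde T).$$

The number of lattice points within distance $x$ of $\ell\widetilde T$ is $\lesssim\ell^{\nu_r}(1+x)^{2q}$. Summing over the cells proves both assertions. □

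Now let $m=k+r$, and write $V(\varepsilon)=\varepsilon^{3k-1+e_r}\log^{\nu_r}(1/\varepsilon)$.

PROPOSITION 3. *For small $\varepsilon$, $\Pi_m(\Delta\le\varepsilon)\lesssim V(\varepsilon)$.*

PROOF. Condition on which components fall in which box. Every box must be occupied. Suppose that $B_l$ contains $r_l+1$ components and that $r_0$ lie outside, so that $r_0+\dots+r_k=r$.

The total weights of the groups form a Dirichlet vector. This vector is independent of the normalised weights within the groups, which are independent symmetric Dirichlet vectors. The constraints on the $H_{l0}$ involve only the totals, and have probability $\lesssim\varepsilon^{k-1+\tau r_0}$.

The other constraints imply $|H_j|\lesssim\varepsilon$ for the normalised weights in each box. In a box with $q$ components this has probability $\lesssim I_q(C\varepsilon)$. For $\prod w_i^{\tau-1}\mathrm dw$ factorises into the Dirichlet law and a radial measure, and the radial range allowed in $I_q$ lies in $[1/2,q]$ and has measure bounded below. The allocation thus contributes

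$$\lesssim\varepsilon^{3k-1+\tau r_0}\prod_{l=1}^k\varepsilon^{e_{r_l}}\log^{\nu_{r_l}}(1/\varepsilon). \tag{4.5}$$

If $r_l=r$ for some $l\ge1$, this is $V(\varepsilon)$. Otherwise $\tau_{r_l}>\tau_r$ for every $l\geq 1$ with $r_l\ge1$. When $\tau\le\tau_r$, (4.5) is then $\varepsilon^{3k-1+r\tau}$. When $\tau>\tau_r$, each superfluous component contributes more than $\tau_r$ to the exponent, so (4.5) is $o(V(\varepsilon))$. □

### 4.3. The lower bound

PROPOSITION 4. *For some $C$ and all small $\varepsilon$, the $\Pi_m$-probability that all components lie in the boxes and $\Delta\le C\varepsilon$ is $\gtrsim V(\varepsilon)$.*

PROOF. The case $r=0$ is immediate, so let $r\ge1$. For each $l\ge2$, place one component within Euclidean distance $\varepsilon$ of $\theta_l^*$. Require the total weight $W_l$ of every box to be within $\varepsilon$ of $w_l^*$. This accounts for a factor $\varepsilon^{3(k-1)}$. The box $B_1$ will contain one main component and $r$ extra ones.

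We use Gaussian quadrature to match moments, as in [21]. Let $x_i$ and $w_i^0$ be the nodes and weights of the $r$-point rule for the standard normal law, and put $\theta_i^0=(x_i,-1)$. Then

$$\sum_{i=1}^rw_i^0h_j(\theta_i^0)=0\qquad(3\le j\le L).$$

For $r\ge2$ this holds because the rule is exact up to degree $2r-1\ge L$. For $r=1$ it says that $h_3(0,-1)=0$. By Lemma 2, $(H_3,\dots,H_L)$ is a submersion at this point.

Let $\omega$ and $t$ be small. Give the extra components weights $\omega\hat w_i$ and displacements $t\cdot\hat\theta_i$ from $\theta_1^*$. Give the main component weight $W_1-\omega\sum_i\hat w_i$ and displacement $t\cdot(\omega x,\omega y)$. Then, for $j\ge1$,

$$\frac{H_{1j}}{\omega t^j}=\sum_{i=1}^r\hat w_ih_j(\hat\theta_i)+\Big(W_1-\omega\sum_i\hat w_i\Big)\frac{h_j(\omega x,\omega y)}\omega . \tag{4.6}$$

As $\omega,\varepsilon\to0$, the last term tends to $w_1^*x$ for $j=1$, to $w_1^*y$ for $j=2$, and to zero for $j\ge3$, in $C^2$ on bounded sets. The limit of the map (4.6), with $1\le j\le L$, is thus a submersion at a zero $(w^0,\theta^0,x^0,y^0)$.

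Fix a small neighbourhood of this zero. By the inverse function theorem, the part of it where the $j$th function in (4.6) is at most $\eta_j\le1$ in absolute value, for all $j\le L$, has volume $\gtrsim\prod_j\eta_j$. This holds uniformly in small $\omega$ and $\varepsilon$.

Suppose that

$$\omega t^{L+1}\le\varepsilon\le\omega t^L, \tag{4.7}$$

and take $\eta_j=\varepsilon/(\omega t^j)$. The $H_{1j}$ with $j>L$ are then automatically $O(\varepsilon)$. We obtain a set on which $\Delta\lesssim\varepsilon$, with prior mass

$$\gtrsim\varepsilon^{3(k-1)}(\omega^\tau t^3)^r\,\omega^2t^3\prod_{j=1}^L\frac\varepsilon{\omega t^j}=\varepsilon^{3k-1}\omega^{r\tau}\Big(\frac\varepsilon\omega\Big)^{L-2}t^{3(r+1)-L(L+1)/2}. \tag{4.8}$$

These sets are disjoint as $\omega$ and $t$ run through the powers of $1/4$.

For $C'\varepsilon\le\omega\le1/C'$, with $C'$ large, condition (4.7) admits $t\asymp(\varepsilon/\omega)^{1/(L+1)}$. Then (4.8) is of order $\varepsilon^{3k-1}\omega^{r\tau}(\varepsilon/\omega)^{g_r}$. If $\chi_r=1$, (4.8) does not depend on $t$, and there are $\asymp\log(\omega/\varepsilon)$ admissible values of $t$. The total mass is therefore

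$$\gtrsim\varepsilon^{3k-1}\sum_\omega\omega^{r\tau}(\varepsilon/\omega)^{g_r}\log^{\chi_r}(\omega/\varepsilon).$$

Keep the smallest $\omega$ if $r\tau<g_r$, the largest if $r\tau>g_r$, and all of them if $r\tau=g_r$. In each case the result is $\gtrsim V(\varepsilon)$. □

PROOF OF THEOREM 1. The lower bound follows from (4.3) and Proposition 4. By Proposition 3,

$$\Pi_m(\Delta\le xn^{-1/2})\lesssim x^{3k-1+e_r}V(n^{-1/2})\qquad(x\ge1). \tag{4.9}$$

Hence $\int e^{-cn\Delta^2}\mathrm d\Pi_m\lesssim V(n^{-1/2})$ for each $c>0$. The upper bound follows from Lemma 3 and (4.2). □

## 5. The posterior process

### 5.1. Emptying or splitting

THEOREM 2. *Assume* (A), *fix $r\ge1$ and let $C_n\to\infty$. Given $M=k+r$, the posterior probability of the following event tends to one in probability.*

1. *If $\tau<\tau_r$: after relabelling, the weights, means and variances of the first $k$ components are within $C_nn^{-1/2}$ of the true ones, and the other $r$ weights sum to at most $C_nn^{-1/2}$.*

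2. *If $\tau>\tau_r$: all weights are at least $1/C_n$, and there is one true component $\theta_l^*$ for which $r+1$ fitted components satisfy*

$$C_n^{-1}n^{-1/(2(L+1-\chi_r))}\le\max\big(|\mu_i-\mu_l^*|,\,|v_i-v_l^*|^{1/2}\big)\le C_nn^{-1/(2(L+1))}.$$

*Each of the other true components is matched by one fitted component, to within $C_nn^{-1/2}$ in mean and variance.*

PROOF. Apply (4.2) to restrictions of $\Pi_m$, and use Theorem 1 for the denominator. By Lemma 3 and (4.9), the posterior mass of $\{\Delta>Kn^{-1/2}\}$ is arbitrarily small, with arbitrarily high probability, when $K$ and $n$ are large.

Put $\varepsilon=Kn^{-1/2}$. From $\{\Delta\le\varepsilon\}$ remove the configurations in which some box has cell indices at distance more than $R$ from its set $\ell\widetilde T$. If $\tau>\tau_r$, remove also the allocations in which no box has $r+1$ components. By Proposition 2 and the proof of Proposition 3, the removed set has prior mass at most $C_K(2^{-cR}+o(1))V(n^{-1/2})$. Its posterior mass is thus also small when $R$ is large.

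On what remains, the weights and displacements have the orders prescribed by $\widetilde T$, up to factors depending on $K$ and $R$. If $\tau<\tau_r$, every box has one main component, and all other weights are $O(\varepsilon)$. The bounds on $H_{l0}$, $H_{l1}$ and $H_{l2}$ then give part 1. If $\tau>\tau_r$, the $r+1$ components that share a box have weights of order one and displacements of size $\varepsilon^s$, for some $s\in S$. The bounds on $H_{l0}$, $H_{l1}$ and $H_{l2}$ take care of the other boxes. This gives part 2. □

REMARK 2. Since $\theta$ is two-dimensional, the rule of [18] would predict emptying for all $\tau<1$. Theorem 2 confirms this for $r=1$ and refutes it for every $r\ge2$. With $\tau=0.9$, two superfluous components are not emptied, and with $\tau=1/2$ the same is true of fifteen or more. On the positive side, part 1 justifies sparse finite univariate normal mixtures whenever $\tau<\tau_{m-1}$, whatever the value of $k<m$.

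### 5.2. The number of components

We now let $M$ be random, with probabilities $\pi(m)$.

THEOREM 3. *In addition to* (A), *suppose that $P_0$ has a density which is bounded on each $\Theta_N$. Suppose also that $\pi(k)>0$, $\pi(k+1)>0$ and $\mathrm EM^{3k+1}<\infty$. Then*

$$\Pr\{M\ne k\mid X_1,\dots,X_n\}\asymp_P\begin{cases}n^{-\tau/2}&\text{if }\tau<1,\\ n^{-1/2}(\log n)^2&\text{if }\tau=1,\\ n^{-1/2}\log n&\text{if }\tau>1.\end{cases}$$

*Moreover, for every fixed $r\ge1$ with $\pi(k+r)>0$,*

$$\Pr\{M=k+r\mid X_1,\dots,X_n\}\asymp_Pn^{-e_r/2}(\log n)^{\nu_r}.$$

The conditions hold, for every finite normal mixture $f_*$, for the GDP with a normal–inverse Gamma base measure.

PROOF. The posterior probability of $M=m$ is proportional to $\pi(m)Z_{n,m}$. For $m<k$ some box is empty, so $\Delta\ge\min_lw_l^*$, and $Z_{n,m}$ is exponentially small by Lemma 3 and (4.2). Also $e_1=\min(\tau,1)$, $\chi_1=1$, and $e_r>e_1$ for $r\ge2$. In view of Theorem 1, it suffices to find $m_1$ such that

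$$\sum_{m\ge m_1}\pi(m)Z_{n,m}=o_P(n^{-3k/2}). \tag{5.1}$$

We return to the representation of [9], in which $w_i=G_i/G$ with independent Gamma$(\tau,1)$ variables $G_i$ and $G=\sum_iG_i$. Put $A=3k+1$, and let $Y(\theta)\in\mathbb R^A$ have coordinates

$$Y_b(\theta)=e^{-b^2v/2}\cos(b\mu)-\int\cos(bx)f_*(x)\,\mathrm dx,\qquad b=1,\dots,A.$$

Thus $\int\cos(bx)(f-f_*)\,\mathrm dx=\sum_iG_iY_b(\theta_i)/G$.

Let $\theta$ have law $P_0(\cdot\mid\Theta_N)$, for any large $N$. For a unit vector $\xi$ and fixed $v\le N$, the function $\xi^{\mathsf T}Y$ is a polynomial in $\cos\mu$ of degree at most $A$. Its largest coefficient in absolute value is bounded below, uniformly in $\xi$ and $v$. By the Remez inequality, $\Pr\{|\xi^{\mathsf T}Y(\theta)|\le\eta\}\lesssim\eta^{1/(2A)}$. The characteristic function of $G_1Y(\theta)$ therefore satisfies, for large $\|\xi\|$,

$$\big|\mathrm E(1-\mathrm i\xi^{\mathsf T}Y(\theta))^{-\tau}\big|\lesssim\|\xi\|^{-\beta},\qquad\beta=\min\{\tau/2,\,1/(4A)\}.$$

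Fix an integer $m_0>A/\beta$, and note that it does not depend on $N$. A sum of $m_0$ independent copies of $G_1Y(\theta)$ has a bounded density.

Now take $N$ and the $\psi_b$ from Lemma 3 with $m=m_0$. Define $\rho$ by means of these functions together with the $A$ cosines. Under $\Pi_m$, condition on which components fall in $\Theta_N$.

Suppose that at least $m_0$ do. Then $\sum_iG_iY(\theta_i)$ has a density bounded uniformly in $m$. The moments of $G/m$ are bounded in $m$, so $G\le m\varepsilon^{-1/(2A)}$ except with probability $O(\varepsilon^A)$. Hence $\rho\le\varepsilon$ has probability $\lesssim m^A\varepsilon^{A-1/2}$.

Suppose that fewer than $m_0$ do. By Lemma 3, $\rho\le\varepsilon$ forces the weight outside $\Theta_N$ to be $O(\varepsilon)$. For $m\ge m_1$, that weight is stochastically larger than a Beta$((m_1-m_0)\tau,m_0\tau)$ variable. If $(m_1-m_0)\tau\ge A$, the probability is $O(\varepsilon^A)$.

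Thus $\Pi_m(\rho\le\varepsilon)\lesssim m^A\varepsilon^{3k+1/2}$ uniformly in $m\ge m_1$. Since $\mathrm EM^A<\infty$, (4.2) gives (5.1). □

REMARK 3. A priori, $\lambda$ controls the number of clusters and $\tau$ their balance. A posteriori, the rate at which the number of components is learned depends on $\tau$ alone. For the GDP with $\lambda>a$ the rate is $n^{-a/(2\lambda)}$, which deteriorates as the Dirichlet process is approached. The uniform weights used in [17] lie exactly at the transition, and increasing $\tau$ beyond one gains only a logarithmic factor.

## 6. Multivariate mixtures

Lemma 1 is one-dimensional, and we do not obtain exact exponents for data in $\mathbb R^d$. The sublinear growth of the penalty does persist, and this is enough to rule out emptying.

PROPOSITION 5. *Let the data come from a $k$-component normal mixture on $\mathbb R^d$. Fit $m\ge k$ components with unknown means and covariance matrices and with $\mathrm{Dir}_m(\tau,\dots,\tau)$ weights. Suppose that $P_0$ has a density bounded below near each true component. Then, for a constant $C_d$ depending only on $d$,*

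$$1/Z_{n,m}=O_P(n^{B}),\qquad B=C_d\big(k+m^{d/(d+1)}\big).$$

*For every $\zeta>0$, the posterior probability that more than $B/(\zeta\tau)$ weights are below $n^{-\zeta}$ tends to zero in probability.*

PROOF. Let $q=m-k+1$ and $J=\lfloor q^{1/(d+1)}\rfloor$. For multi-indices $\mathbf j$, define $h_{\mathbf j}(\mu,\Sigma)$ by the generating function $\exp(\mu^{\mathsf T}z+z^{\mathsf T}\Sigma z/2)$.

Take the product Gaussian quadrature rule with $J$ nodes on each axis, and repeat nodes, dividing their weights, until there are $q$ of them. At the displacements $(x_i,-I)$, the sums $\sum_iw_ih_{\mathbf j}(\theta_i)$ vanish for $1\le|\mathbf j|<J$. No nonzero polynomial of degree below $J$ vanishes on the grid. These sums are therefore a submersion already as functions of the weights on the simplex. They are all at most $\varepsilon$ on a nearby set of volume $\gtrsim\varepsilon^{J^d}$.

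Scale the mean displacements by $t=\varepsilon^{1/J}$ and the covariance displacements by $t^2$, and place the $q$ components at $\theta_1^*$. This multiplies the volume by $t^{d(d+2)q}$. Match the other true components, and the total weights, to within $\varepsilon$. The analogue of (4.1), with remainder of order $t^J$, gives $\int(f-f_*)^2/f\lesssim\varepsilon^2$ on the resulting set. Its prior mass is $\gtrsim\varepsilon^E$, where

$$E=J^d+d(d+2)q/J+k\{1+d(d+3)/2\}\le2B$$

for a suitable $C_d$. The argument for (4.3), with $\varepsilon=n^{-1/2}$, proves the first assertion.

The set on which at least $b$ weights are below $n^{-\zeta}$ has prior mass $O(n^{-\zeta\tau b})$. This is also the expectation of its contribution to $Z_{n,m}$. Its posterior probability therefore tends to zero when $\zeta\tau b>B$. □

For fixed $k$, $d$, $\tau$ and $\zeta$, the number $B/(\zeta\tau)$ is $o(m)$. In every dimension and for every fixed $\tau$, a sufficiently overfitted normal mixture thus empties only a small fraction of its components.
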